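# Passive Learning of Regular Data Languages from Data Polynomial in the Number of Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Balachander, Filiot and Gentilini proved that regular data languages, whose data are compared for equality only, can be identified in the limit in polynomial time. Their characteristic samples are polynomial in the size of the minimal register automaton that stores data in order of last appearance. That automaton can be exponentially larger than the *index* of the language, which counts its residuals up to renaming of data.

We give a deterministic polynomial-time passive learner for which every regular data language of index at most $n$, where $n\ge2$, has a characteristic sample of size $O(n^8\log^2 n)$. On every correctly labelled sample containing it, the learner returns a register automaton with permutations that is minimal in both states and registers. The gain is exponential on a family of index $O(k)$, for which every polynomial-time learner that outputs last-appearance automata needs samples of size $2^{\Omega(k\log k)}$. We prove that the characteristic samples exist, and do not claim that they can be computed efficiently.

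**Keywords and phrases** Register automata, nominal automata, identification in the limit, range avoidance

## 1 Introduction

Register automata, due to Kaminski and Francez [13], read words over an infinite alphabet and keep boundedly many letters for later equality tests. The deterministic ones recognize the *regular data languages*. Such a language $L$ may have infinitely many residuals $u^{-1}L$, but they fall into finitely many orbits under renaming of data. We call the number $n(L)$ of these orbits the *index* of $L$. It is the number of orbits of the minimal nominal automaton for $L$ [5].

**Register automata with permutations.** The deterministic register automata (DRA) of Benedikt, Ley and Puppis [4] store distinct data, sorted by last appearance. This discipline gives unique minimal automata, but any other order on the stored data has to be recorded in the states. In the automata with permutations (pDRA) of Balachander, Filiot, Gentilini and Tzevelekos [3], each transition may rearrange the registers freely. A minimal complete pDRA for $L$ has exactly $n(L)$ states (see [3, 9]). Minimizing pDRA is at least as hard as graph isomorphism [3].

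**Learning data languages.** We use the criterion of *identification in polynomial time and data* [8, 11]. Given positive and negative examples, the learner must return a consistent automaton in polynomial time. Each target language must also have a small *characteristic sample*, on every correctly labelled superset of which the learner returns an automaton for the target. For finite automata, the RPNI algorithm [19] meets this criterion. Balachander, Filiot and Gentilini [2] extended it to DRA, with samples polynomial in the size of the minimal DRA. Theirs is the theorem we improve.

A query learner can often be turned into a passive one [12], so query bounds are also relevant. The active learner of [3] is polynomial in the size of the minimal automaton that follows a globally fixed permutation policy, and it uses memorability queries as well as membership and equivalence queries. For nominal automata, the bounds of Moerman et al. [17] and Zhou [21] are exponential in the number of registers. The recent learner of Fujinami [9] needs polynomially many equivalence queries, but its number of membership queries remains factorial. We know of no earlier polynomial-time learner whose data requirement is polynomial in the index.

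**Contributions.** We describe a deterministic algorithm that returns, in polynomial time, a pDRA consistent with its input (Theorem 11). Every regular data language of index at most $n$, where $n\ge2$, has a characteristic sample of size $O(n^8\log^2 n)$ that makes it return a minimal pDRA (Theorem 16). The algorithm is given no bound on states or registers, and no complexity assumption is used.

The index is at most one more than the number of states of the minimal DRA, and the identification theorem of [2] follows from ours (Corollary 17). On some languages of index $O(k)$, every polynomial-time learner that outputs DRA, or automata with any other state-independent register policy, needs samples of size $2^{\Omega(k\log k)}$ (Proposition 18). Our bound is also optimal up to a polynomial for every language, since a polynomial-time learner needs an input of size $n(L)^{\Omega(1)}$ to write down $n(L)$ states.

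The difficulty is that two states with $k$ registers can be identified in $k!$ ways, and a small sample cannot refute them all. Our learner selects one identification, which is correct if any is, and the sample only has to refute that one. The selection uses small *isolating sets* of test words. Our main new ingredient is a construction of these sets that succeeds unless a certain bit matrix is compressible (Section 3). A theorem of Li [16] on range avoidance then lets the sample designate one incompressible matrix, in a way that added examples cannot disturb. Section 4 presents the learner and Section 5 proves identification.

The learner draws information from which words occur in the sample, as well as from their labels, and a few of these words encode certificates. The criterion permits this as long as the result survives arbitrary correct additions. We obtain that robustness partly by always selecting least witnesses, as is usual when a query learner is simulated from a sample (compare [12]).

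## 2 Preliminaries

**Data words and samples.** The data domain is $\mathcal D=\{1,2,\dots\}$, and $[m]=\{1,\dots,m\}$. We write $\mathrm{dat}(u)$ for the set of data of a word $u$. Permutations of $\mathcal D$ act letterwise on words and on languages, and $(a\,c)$ denotes a transposition. For finite $X$, the group $\mathrm{Sym}(X)$ consists of the permutations that move only elements of $X$. For a word $\sigma$ we put $\mathrm{Sym}(\sigma)=\mathrm{Sym}(\mathrm{dat}(\sigma))$. If $\sigma,\tau$ are repetition-free words of equal length, $\pi_{\sigma\to\tau}$ is the permutation that maps $\sigma$ to $\tau$ and is increasing on $\mathcal D\setminus\mathrm{dat}(\sigma)$.

A word is *normal* if its distinct data, in order of first occurrence, are $1,2,3,\dots$. Every word can be renamed to exactly one normal word, its *normal form*. If $u$ is normal, then $uw$ can be made normal by a permutation fixing $\mathrm{dat}(u)$ pointwise. Normal forms are computed by equality tests alone, so our results hold over any countably infinite domain with polynomial-time equality.

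A language $L$ is *equivariant* if $\pi L=L$ for all permutations $\pi$. We write $u=_Lv$ for "$u\in L$ if and only if $v\in L$". A *sample* $S=(I^+,I^-)$ is a pair of finite sets of words, of size $\|S\|=\sum_{w\in I^+\cup I^-}(1+|w|)$. We assume that no positive word has the same normal form as a negative word. The sample is *$L$-consistent* if $I^+\subseteq L$ and $I^-\cap L=\emptyset$.

**Supports.** A finite set $X\subseteq\mathcal D$ *supports* a language $K$ if $\pi K=K$ whenever $\pi$ fixes $X$ pointwise. In that case $\pi K$ depends only on the restriction of $\pi$ to $X$. A language with a finite support has a least one, $\mathrm{supp}(K)$, and $\mathrm{supp}(\pi K)=\pi(\mathrm{supp}(K))$ [10].

Let $L$ be equivariant. Its residuals $u^{-1}L=\{w: uw\in L\}$ satisfy $\pi(u^{-1}L)=(\pi u)^{-1}L$, so $\mathrm{dat}(u)$ supports $u^{-1}L$. Two languages $K,K'$ are in the same *orbit* if $K'=\pi K$ for some $\pi$. The *index* $n(L)$ is the number of orbits of residuals of $L$.

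**Register automata.** We use complete automata, in the following notation.

▶ **Definition 1.** A *pDRA* is a tuple $\mathcal A=\langle Q,\lambda,\delta,q_0,F\rangle$. Here $Q$ is a finite set of states, $q_0\in Q$ is initial, $F\subseteq Q$ is the accepting set, and $\lambda(p)\ge0$ is the number of registers of $p$, with $\lambda(q_0)=0$. For each $p\in Q$ and $i\in[\lambda(p)+1]$ there is a transition $\delta(p,i)=(q,\rho)$, where $\rho:[\lambda(q)]\to[\max(\lambda(p),i)]$ is injective.

A *configuration* is a pair $(p,\sigma)$ with $\sigma$ repetition-free of length $\lambda(p)$. On reading $d$, let $i$ be the first position of $d$ in $\sigma d$, and let $\delta(p,i)=(q,\rho)$. The next configuration is $(q,\sigma')$, where $\sigma'[j]=(\sigma d)[\rho(j)]$. A word is accepted if it leads from $(q_0,\epsilon)$ to a state of $F$.

A pDRA has a *fixed policy* if, in each transition, $\rho$ is determined by $\lambda(p)$, $i$ and the image of $\rho$. The DRA of [2, 4], completed by a rejecting sink, have such a policy: $\rho$ lists the kept positions in increasing order, except that $i$ comes last if it is kept. Both models recognize exactly the regular data languages.

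▶ **Example 2.** Let $k\ge2$, and let $\alpha$ range over repetition-free words of length $k$. Put
$$L_k=\{\alpha\,\alpha[1]\,x\,\alpha : x\in\mathrm{dat}(\alpha)^k\}\ \cup\ \{\alpha\,\alpha[2]\,x\,x : x\text{ is a reordering of }\alpha\}.$$
A pDRA stores $\alpha$ using $k+1$ states and then branches. The first branch leaves the registers unchanged while it checks $x$ and $\alpha$. The second checks that $x[j]$ is in one of the registers $j,\dots,k$ and swaps it into register $j$, and then checks the second copy of $x$. Each branch has $2k+1$ states. With a sink, there are $5k+4$ states.

**Residuals and minimal automata.** The language accepted from $(p,\sigma)$ is supported by $\mathrm{dat}(\sigma)$, and its orbit depends only on $p$. Hence a pDRA for $L$ has at least $n(L)$ states, and after reading $u$ it stores all of $\mathrm{supp}(u^{-1}L)$. We call it *minimal* if it has $n(L)$ states and, after every $u$, stores exactly $\mathrm{supp}(u^{-1}L)$.

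The next three lemmas are essentially known. Appendix A proves them in the form we need. The first uses the subgroup-chain method of [18], as does [2, Theorem 18].

▶ **Lemma 3.** *Let $L,L'$ be equivariant languages of index at most $m$.*

1. *Every residual of $L$ has a support of size less than $m$.*
2. *Two distinct residuals of $L$ differ on a word of length at most $4m^2$.*
3. *If $L\ne L'$, they differ on a word of length at most $16m^2$.*

The second says that $\mathrm{supp}(u^{-1}L)$ is the set of *memorable* data of $u$ in the sense of [4].

▶ **Lemma 4.** *Let $n(L)\le m$ and $a\in\mathrm{dat}(u)$. Then $a\in\mathrm{supp}(u^{-1}L)$ if and only if $uw\ne_L u\cdot(a\,c)w$ for some word $w$ and some $c\notin\mathrm{dat}(uw)$. In that case one can take $|w|\le4m^2$.*

The third assembles a minimal automaton from representatives of the orbits. Write $K_v=v^{-1}L$, and let $c_v$ be the least datum not in $v$.

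▶ **Lemma 5.** *Let $L$ have finite index. Let $V\ni\epsilon$ be a set of words whose residuals lie in distinct orbits, and let $\sigma_v$ list $\mathrm{supp}(K_v)$. For $v\in V$ and $i\in[|\sigma_v|+1]$, put $a=(\sigma_vc_v)[i]$, and suppose that $v'\in V$ and $\tau$ are given with $K_{va}=\pi_{\sigma_{v'}\to\tau}K_{v'}$.*

*Then $\mathrm{dat}(\tau)\subseteq\mathrm{dat}(\sigma_va)$. Set $\lambda(v)=|\sigma_v|$ and $\delta(v,i)=(v',\rho)$, where $\rho(j)$ is the first position of $\tau[j]$ in $\sigma_va$. Then $\langle V,\lambda,\delta,\epsilon,V\cap L\rangle$ is a minimal pDRA for $L$.*

Taking one word per orbit shows that a minimal pDRA exists.

## 3 Warm Up: Isolating a Residual with Few Words

The characteristic samples of [2] exclude each wrong target of a transition by a pair of conflicting examples. Once registers can be permuted, this becomes too expensive.

▶ **Example 6.** Let $k\ge2$, $\alpha=1\cdots k$, $u=\alpha1$ and $v=\alpha2$. Let $L$ consist of the renamings of $u\alpha$ and $v\alpha1$. Then $K_u=\{\alpha\}$ and $K_v=\{\alpha1\}$ have the same support but lie in different orbits. For $g\in\mathrm{Sym}([k])$, only the words $\alpha$ and $g(\alpha1)$ separate $K_u$ from $gK_v$. To exhibit a conflict, the sample needs $v\,g^{-1}(\alpha)$ or $u\,g(\alpha1)$ as a negative example. Each of these serves only one $g$, so excluding every $g$ takes $k!$ examples.

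We ask instead for words that separate a residual from its own rearrangements.

▶ **Definition 7.** Let $K$ be a language with least support $X$. A finite set of words $U$ *isolates* $K$ if, for every $g\in\mathrm{Sym}(X)$, the equality $gK\cap U=K\cap U$ implies $gK=K$.

Small isolating sets exist, by the minority argument behind Vishkin's deterministic sampling [20]. Start with all the languages $gK$. Choose a word on which the remaining ones disagree, and keep those that give the rarer answer. After at most $\log_2|X|!$ steps a single language $gK$ remains, and applying $g^{-1}$ to the chosen words isolates $K$.

Our learner cannot tell which answer is rarer, so a bit string will make the choices. A *challenge* for $K$ is a sequence $\Gamma=(\gamma_1,w_1),\dots,(\gamma_t,w_t)$, where $\gamma_i\in\mathrm{Sym}(X)$ and $w_i$ belongs to exactly one of $K$ and $\gamma_iK$. For $r\in\{0,1\}^t$ define
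$$P^r_0=\emptyset,\qquad P^r_i=\gamma_i^{-r_i}\bigl(P^r_{i-1}\cup\{w_i\}\bigr).$$
We say that $\Gamma$ *defeats* $r$ if, for every $i\in[t]$, the languages $K$ and $\gamma_iK$ agree on $P^r_{i-1}$.

A defeated string can be recovered from a single permutation. Let $\mathrm{Dec}(K,\Gamma,h)$ be the string $r$ computed as follows. Start with $g=\mathrm{id}$. For $i=1,\dots,t$, set $r_i=0$ if $h^{-1}g(w_i)=_Kw_i$ and $r_i=1$ otherwise, and then replace $g$ by $g\gamma_i^{r_i}$.

▶ **Lemma 8.** *If $\Gamma$ defeats $r$, then $r=\mathrm{Dec}(K,\Gamma,h)$ for some $h\in\mathrm{Sym}(X)$.*

**Proof.** Put $g_i=\gamma_1^{r_1}\cdots\gamma_i^{r_i}$, $z_i=g_{i-1}(w_i)$ and $h=g_t$. The definition gives $g_iP^r_i=g_{i-1}P^r_{i-1}\cup\{z_i\}$, so $g_iP^r_i=\{z_1,\dots,z_i\}$.

Since $K$ and $\gamma_jK$ agree on $P^r_{j-1}$, the languages $g_{j-1}K$ and $g_{j-1}\gamma_jK$ agree on $z_1,\dots,z_{j-1}$. Whatever $r_j$ is, $g_{j-1}K$ and $g_jK$ therefore agree on these words. Using this for $j=i+1,\dots,t$, we get
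$$h^{-1}(z_i)\in K\iff z_i\in g_tK\iff z_i\in g_iK\iff w_i\in\gamma_i^{r_i}K.$$
As $w_i$ separates $K$ from $\gamma_iK$, we have $h^{-1}(z_i)=_Kw_i$ exactly when $r_i=0$. By induction on $i$, the decoder enters step $i$ with $g=g_{i-1}$ and outputs $r_i$. ◀

If one challenge defeats all rows of a bit matrix, the matrix is described by $K$, $\Gamma$ and one permutation per row. When the rows are long and numerous, this description is shorter than the matrix. So for an incompressible matrix, a challenge that defeats all rows cannot be extended to length $t$. At the point where it cannot be extended, the union of the current sets $P^r_i$ isolates $K$.

## 4 Learning Register Automata with Permutations from Samples

We first describe a procedure that takes a guess $m\ge2$ for the index and accesses the target through queries. We then answer the queries from the sample. The parameters are
$$\ell=4m^2,\quad b=\lceil\log_2(5m^2+1)\rceil,\quad t=4mb,\quad s=22m^2b,\quad M=st/2=44m^3b^2.$$

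**Incompressible matrices.** We define a function $f_m:\{0,1\}^M\to\{0,1\}^{2M}$. It reads its argument as $b$-bit fields that describe, with padding:

- a pDRA with at most $m$ states and fewer than $m$ registers per state, together with a configuration whose data lie in $[m]$;
- a sequence $\Gamma$ of $t$ pairs $(\gamma_i,w_i)$, with $\gamma_i\in\mathrm{Sym}([m])$ and $w_i$ a word over $[5m^2]$ of length at most $\ell$;
- permutations $h_1,\dots,h_s\in\mathrm{Sym}([m])$.

A state takes two fields, plus $m$ fields for each of at most $m$ transitions. The first item thus takes $m(m^2+2)+m\le2m^3$ fields. The second takes $t(m+\ell)\le20m^3b$, and the third $sm=22m^3b$. The total is at most $44m^3b$ fields, so every such description fits in $M$ bits.

Let $K$ be the language accepted from the configuration. The value of $f_m$ is the $s\times t$ matrix whose $j$th row is $\mathrm{Dec}(K,\Gamma,h_j)$. Ill-formed arguments give the zero matrix. The function is computable in time polynomial in $m$. We call a matrix *$m$-incompressible* if it is outside the range of $f_m$. Expressing a compression argument through such a function follows Korten [14].

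Almost all matrices are incompressible. However, the examples that the learner needs will depend on the matrix it uses, so learner and sample must agree on one. Writing the matrix into the sample does not suffice, because added examples could spell a different one. We use the following form of Li's theorem [16, Lemma 4.2 and Theorem 4.3], which builds on [7, 14]. Appendix B recalls the proof.

▶ **Lemma 9** (Li). *For each $f:\{0,1\}^M\to\{0,1\}^{2M}$ there are a set of bit strings of length $O(M^2)$, called certificates, an asymmetric relation "beats" on certificates, and a map $\mathrm{out}$ from certificates to $\{0,1\}^{2M}$, such that:*

1. *the set, the relation and the map are computable in time polynomial in $M$, by fixed algorithms with oracle $f$;*
2. *some certificate $C$ beats all others, and $\mathrm{out}(C)$ is not in the range of $f$.*

Let $C_m$ be this certificate for $f_m$, and let $R_m=\mathrm{out}(C_m)$. Neither depends on the target language. The *code* of a bit string is the normal word that starts with $1\,2$ and continues with the bits, writing $0$ as the datum $1$ and $1$ as the datum $2$.

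**Queries.** The procedure uses two kinds of query. Their *exact answers* for an equivariant language $L$ are as follows.

- MEMBER$(w)$ says whether $w\in L$.
- FIND$(u,\varphi)$ takes a normal word $u$ and a deterministic test $\varphi$, which may call MEMBER. It returns the length-lexicographically least $x$ such that $|x|\le\ell+m$, the word $ux$ is normal, and $\varphi(x)$ holds. If there is no such $x$, it returns $\bot$.

Their *sample answers*, for a sample $S$ of normal words, are as follows.

- MEMBER$(w)$ returns the label in $S$ of the normal form of $w$. It is undefined if that word is absent.
- FIND$(u,\varphi)$ considers only those $x$ with $|x|\le\ell+m$ for which $ux$ occurs in $S$. It returns the least one for which $\varphi(x)$ evaluates to true without an undefined call, or $\bot$ if there is none.

An undefined call outside FIND makes the procedure fail. The query FIND resembles the NP oracle in the randomized learner of Bshouty et al. [6]. Lemmas 8 and 9 are what allow our learner to be deterministic.

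**Pseudocode of the learner.** Algorithm 1 contains three subroutines. MEM computes a support. ISOLATE runs the construction of Section 3 on all rows of a matrix $R$ at once. MATCH takes the least reordering that passes the tests in $U_v$, and then looks for a counterexample to that reordering alone. Each condition $=_L$ or $\ne_L$ is evaluated by two calls to MEMBER.

**Algorithm 1** Subroutines. The variables $R$, $\sigma_v$ and $U_v$ belong to BUILD.

```
MEM(u)
 1  for each a ∈ dat(u): keep a if FIND(u, φ) ≠ ⊥, where φ(x) is
        "ux ≠_L u·(a c)x, with c the least datum not in ux"
 2  return the kept data in increasing order

ISOLATE(v)
 3  P_1, …, P_s ← ∅
 4  for i = 1, …, t:
 5      U ← P_1 ∪ … ∪ P_s
 6      x ← FIND(v, φ), where φ(x) is
            "x = γ(σ_v)·w with γ ∈ Sym(σ_v) and |w| ≤ ℓ,
             vw ≠_L v·γ⁻¹(w), and vy =_L v·γ⁻¹(y) for all y ∈ U"
 7      if x = ⊥ then return U; otherwise read γ and w off x
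 8      for j = 1, …, s:  P_j ← γ^(−R[j,i]) (P_j ∪ {w})
 9  fail

MATCH(u, σ, v)
10  if |σ| ≠ |σ_v| then return ⊥
11  τ ← FIND(u, φ), where φ(x) is
        "x is a reordering of σ, and vy =_L u·π_{σ_v→x}(y) for all y ∈ U_v"
12  if τ = ⊥ then return ⊥
13  z ← FIND(u, φ), where φ(x) is "ux ≠_L v·π_{τ→σ_v}(x)"
14  if z = ⊥ then return τ, else return ⊥
```

In Algorithm 2, BUILD explores the orbits as in Lemma 5, and it fails if a subroutine fails. LEARN tries increasing values of $m$.

**Algorithm 2** The passive learner.

```
BUILD(m, R)
15  V ← {ε};  σ_ε ← ε;  U_ε ← ∅
16  for each v ∈ V in order of insertion, and i = 1, …, |σ_v|+1:
17      a ← (σ_v c_v)[i];  u ← va;  σ ← MEM(u)
18      if MATCH(u, σ, v′) ≠ ⊥ for some v′ ∈ V then
19          take the first such v′, and let τ be the value returned
20      else
21          if |V| = m then fail
22          add u to V;  σ_u ← σ;  U_u ← ISOLATE(u);  v′ ← u;  τ ← σ
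23      if dat(τ) ⊄ dat(σ_v a) then fail
24      δ(v,i) ← (v′, ρ), with ρ(j) the first position of τ[j] in σ_v a
25  return ⟨V, v ↦ |σ_v|, δ, ε, {v ∈ V : MEMBER(v)}⟩

LEARN(S)
26  replace each word of S by its normal form
27  for m = 2, 4, 8, … while m ≤ ‖S‖:
28      collect the certificates for f_m whose codes occur in S
29      if one of them, C, beats all the others then
30          run BUILD(m, out(C)) with sample answers
31          if it returns a pDRA consistent with S then return that pDRA
32  return the tree automaton of S
```

The *tree automaton* has as states $\epsilon$, the prefixes of positive words, and a rejecting sink. State $v$ stores all $|\mathrm{dat}(v)|$ data read so far, in order of first occurrence. Its $i$th transition leads to the word $v\,i$ if that is a state, and to the sink otherwise. The accepting states are the positive words. It accepts exactly the words whose normal form is positive.

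▶ **Lemma 10.** *With either exact or sample answers, and for any $s\times t$ matrix $R$, BUILD$(m,R)$ fails or returns a pDRA with at most $m$ states. It calls FIND $O(m^3)$ times and calls MEMBER at most $m$ times outside FIND. Each evaluation of a test calls MEMBER at most $2st+2$ times. All queried words have length at most $5m^2$.*

**Proof.** The set $V$ is prefix-closed, consists of normal words, and has at most $m$ elements. Hence $|\sigma_v|\le|v|<m$ for $v\in V$, and the loop at line 16 runs at most $m^2$ times. Each $\tau$ is repetition-free of length $|\sigma_{v'}|$, so line 23 ensures that the transitions are well formed.

In total, FIND is called at most $m^3$ times by MEM, $mt$ times by ISOLATE, and $2m^3$ times by MATCH. Each set $U$ has at most $st$ words, of length at most $\ell$. Queried words have length at most $\ell+2m\le5m^2$. ◀

▶ **Theorem 11.** *On every sample $S$, LEARN runs in time polynomial in $\|S\|$ and returns a pDRA consistent with $S$.*

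**Proof.** Consistency is checked at line 31 and holds for the tree automaton. For the running time, note that $m\le\|S\|$. Lines 28–29 take polynomial time by Lemma 9. A sample answer to FIND evaluates its test at most once per word of $S$, so line 30 takes polynomial time by Lemma 10. ◀

## 5 Identification in the Limit from Data Polynomial in the Index

We first show that BUILD is correct with exact answers. We then show that a small sample forces the sample answers to be exact.

**Correctness with exact answers.** In Lemmas 12–14 we assume that $n(L)\le m$, that $R$ is $m$-incompressible, and that all answers are exact for $L$. The words $u,v$ are normal and have length at most $m$.

Under these assumptions, MEM$(u)$ lists $\mathrm{supp}(K_u)$. Indeed, every kept datum is in the support by Lemma 4. Conversely, take a witness $w,c$ from that lemma and rename it, fixing $\mathrm{dat}(u)$, so that $uwc$ is normal. Then $w$ passes the test at line 1.

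▶ **Lemma 12.** *If $\sigma_v$ lists $\mathrm{supp}(K_v)$, then ISOLATE$(v)$ returns a set that isolates $K_v$.*

**Proof.** Write $K=K_v$. The test at line 6 says that $K$ and $\gamma K$ differ on $w$ and agree on $U$.

Suppose that the subroutine fails. The $t$ pairs $(\gamma_i,w_i)$ it has found form a challenge $\Gamma$ for $K$. If $r$ is row $j$ of $R$, then at the start of round $i$ we have $P^r_{i-1}=P_j\subseteq U$. Hence $\Gamma$ defeats every row. By Lemma 8, row $j$ equals $\mathrm{Dec}(K,\Gamma,h_j)$ for some $h_j\in\mathrm{Sym}(\sigma_v)$.

These objects fit the format of $f_m$. Since $v$ is normal, $\mathrm{dat}(v)\subseteq[m]$, so all $\gamma_i$ and $h_j$ lie in $\mathrm{Sym}([m])$. Since $v\,\gamma_i(\sigma_v)\,w_i$ is normal, the data of $w_i$ are at most $m+\ell\le5m^2$. Finally, $K$ is accepted from the configuration reached on $v$ by a minimal pDRA for $L$. That automaton has at most $m$ states and, by Lemma 3(1), fewer than $m$ registers per state. So $R$ is in the range of $f_m$, a contradiction.

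The subroutine therefore returns some $U$ at line 7. Suppose that $g\in\mathrm{Sym}(\sigma_v)$ satisfies $gK\cap U=K\cap U$ and $gK\ne K$. By Lemma 3(2), these two residuals differ on a word $w$ with $|w|\le\ell$. Both are supported by $\mathrm{dat}(v)$, so we may rename $w$ to make $vw$ normal. Then $v\,g(\sigma_v)\,w$ is normal, and $g(\sigma_v)\,w$ has length at most $\ell+m$ and passes the test at line 6. This contradicts the answer $\bot$. ◀

▶ **Lemma 13.** *Let $\sigma$ and $\sigma_v$ list the least supports of $K_u$ and $K_v$, and let $U_v$ isolate $K_v$. Then MATCH$(u,\sigma,v)$ returns some $\tau\ne\bot$ if and only if $K_u$ and $K_v$ lie in the same orbit. In that case $K_u=\pi_{\sigma_v\to\tau}K_v$.*

**Proof.** Write $\pi_x$ for $\pi_{\sigma_v\to x}$. For a reordering $\tau$ of $\sigma$, the test at line 13 says that $x$ separates $K_u$ from $\pi_\tau K_v$. Both are residuals supported by $\mathrm{dat}(u)$. If they differ, Lemma 3(2) and a renaming give a separating word $x$ with $|x|\le\ell$ and $ux$ normal. So $z=\bot$ if and only if $K_u=\pi_\tau K_v$. This proves that any returned $\tau$ is correct.

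Conversely, let $K_u=\theta K_v$. Then $x=\theta(\sigma_v)$ is a reordering of $\sigma$, and $K_u=\pi_xK_v$. So $x$ passes the test at line 11, and FIND returns some $\tau$. The permutation $g=\pi_\tau^{-1}\pi_x$ preserves $\mathrm{dat}(\sigma_v)$ and is increasing on its complement. Thus $g\in\mathrm{Sym}(\sigma_v)$. For $y\in U_v$,
$$y\in gK_v\iff\pi_\tau(y)\in K_u\iff y\in K_v,$$
where the second equivalence is the test passed by $\tau$. Isolation gives $gK_v=K_v$, that is, $K_u=\pi_\tau K_v$. Hence $z=\bot$ and $\tau$ is returned. ◀

▶ **Lemma 14.** *BUILD$(m,R)$ returns a minimal pDRA for $L$.*

**Proof.** We maintain the following invariant: the residuals of the words of $V$ lie in distinct orbits, each $\sigma_v$ lists $\mathrm{supp}(K_v)$, and each $U_v$ isolates $K_v$. It holds initially because $L$ has empty support. It is preserved by the correctness of MEM and by Lemmas 12 and 13.

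ISOLATE does not fail, by Lemma 12. A failure at line 21 would exhibit $m+1$ orbits. Line 23 does not fail either, because $\tau$ lists the least support of $K_u=a^{-1}K_v$, and $\mathrm{dat}(\sigma_va)$ supports this language. At line 24 we always have $K_{va}=\pi_{\sigma_{v'}\to\tau}K_{v'}$. Lemma 5 now applies. ◀

**Characteristic samples.** Now let $m\ge2$ be arbitrary, possibly smaller than $n(L)$. Consider the run of BUILD$(m,R_m)$ with exact answers for $L$. Let $W_m$ consist of the normal forms of:

- the words given to MEMBER outside FIND;
- for each call FIND$(u,\varphi)$ with answer $x\ne\bot$, the word $ux$ and the words given to MEMBER while evaluating $\varphi$ on this one $x$.

Calls with answer $\bot$ contribute nothing. By Lemma 10, $W_m$ has $O(m^3st)=O(m^6\log^2m)$ words, each of length at most $5m^2$.

▶ **Lemma 15.** *Let $S$ be an $L$-consistent sample of normal words in which all words of $W_m$ occur. Then BUILD$(m,R_m)$ has the same run with sample answers as with exact answers.*

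**Proof.** We argue by induction on the queries. If the earlier answers agree, the two runs ask the same next query. A MEMBER query outside FIND is answered correctly, because the normal form of its word is in $W_m$.

Consider a query FIND$(u,\varphi)$. All labels in $S$ are correct, so each candidate that passes the test on $S$ is a solution of the exact query. If the exact answer is $\bot$, the sample answer is therefore $\bot$. If the exact answer is $x$, then $ux$ and all words needed to evaluate $\varphi(x)$ occur in $S$, so $x$ passes on $S$. Being the least of all solutions, it is the least candidate that passes. ◀

▶ **Theorem 16.** *Let $n\ge2$, and let $L$ be a regular data language of index at most $n$. There is an $L$-consistent sample $S_L$, with $O(n^6\log^2n)$ words and of size $O(n^8\log^2n)$, such that LEARN returns one and the same minimal pDRA for $L$ on every $L$-consistent sample containing $S_L$.*

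**Proof.** Let $m_*$ be the least power of two with $m_*\ge\max(2,n(L))$, so that $m_*<2n$. The sample $S_L$ contains the following words, labelled according to $L$:

1. the word $1^{m_*}$;
2. for each $m=2,4,\dots,m_*$, the code of $C_m$ and the words of $W_m$;
3. for each such $m<m_*$ for which the exact run of BUILD$(m,R_m)$ returns an automaton, a shortest normal word that this automaton misclassifies.

In item 3 the automaton has at most $m<n(L)$ states. Its language thus has index at most $m$ and differs from $L$. By Lemma 3(3), the chosen word has length at most $16m_*^2$. The code of $C_m$ has length $O(M^2)=O(m^6\log^4m)$. Adding the bounds on $W_m$ and summing over the powers of two gives the stated cardinality and size.

Let $S$ be $L$-consistent and contain $S_L$. Line 26 preserves both properties, and item 1 ensures that $\|S\|\ge m_*$. Consider an iteration with $m\le m_*$. The certificate $C_m$ is collected at line 28. It beats every other certificate, whatever else $S$ contains, and by asymmetry no other certificate does so. Hence line 30 runs BUILD$(m,R_m)$. By Lemma 15 this run is the exact one.

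If $m<m_*$, the run fails, or its output is rejected at line 31 because of item 3. If $m=m_*$, the run returns a minimal pDRA for $L$ by Lemma 14, since $R_m$ is $m$-incompressible. This automaton is consistent with $S$, so LEARN returns it. The exact run depends only on $L$, and so does the output. ◀

**Comparison with last-appearance automata.** The minimal DRA $\mathcal A_L$ of [2, 4] can be obtained from the same sample.

▶ **Corollary 17.** *From any $L$-consistent sample $S$ containing $S_L$, one can compute $\mathcal A_L$ in time polynomial in $\|S\|$ and the size of $\mathcal A_L$.*

**Proof.** Run LEARN and keep the sets $U_v$. If $u$ leads the learned pDRA to $(v,\tau)$, then $K_u=\pi_{\sigma_v\to\tau}K_v$. The list $\mathrm{mem}(u)$ of memorable data is $\tau$, sorted by last occurrence in $u$.

The states of $\mathcal A_L$ are the classes of the following equivalence [2, Section 5]. Words $u,u'$ are equivalent if $|\mathrm{mem}(u)|=|\mathrm{mem}(u')|$ and $\pi K_u=K_{u'}$, where $\pi=\pi_{\mathrm{mem}(u)\to\mathrm{mem}(u')}$. Let $u'$ lead to $(v',\tau')$. Then the condition holds if and only if $v=v'$ and $gK_v=K_v$, where
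$$g=\pi_{\tau'\to\sigma_v}\,\pi\,\pi_{\sigma_v\to\tau}\in\mathrm{Sym}(\sigma_v).$$
Since $U_v$ isolates $K_v$, this is decided in polynomial time by comparing $gK_v$ and $K_v$ on $U_v$, using the learned pDRA.

Explore the classes breadth-first from $\epsilon$, extending each representative by each of its memorable data and by one fresh datum. This lists the states and transitions of $\mathcal A_L$. ◀

The identification theorem of [2] follows. Stop the exploration after $\|S\|$ classes, and return a tree-shaped DRA unless a DRA consistent with $S$ has been obtained. For this learner, $S_L$ together with one word as long as the size of $\mathcal A_L$ is a characteristic sample. The last proposition shows that Theorem 16 can give an exponentially smaller bound.

▶ **Proposition 18.** *The language $L_k$ of Example 2 has index at most $5k+4$, and every fixed-policy pDRA for it has at least $\sqrt{k!}$ states. Hence LEARN has a characteristic sample of size $O(k^8\log^2k)$ for $L_k$, whereas every polynomial-time learner that outputs fixed-policy automata needs size $2^{\Omega(k\log k)}$.*

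**Proof.** Example 2 gives the bound on the index. Let $\mathcal B$ be a fixed-policy pDRA for $L_k$, let $\alpha=1\cdots k$, and let $e\in\{1,2\}$. After $\alpha e$ followed by a prefix of a reordering of $\alpha$, the residual is nonempty, and each of its words has data set $[k]$. Its least support is therefore $[k]$, and $\mathcal B$ stores exactly these data.

View reorderings of $\alpha$ as permutations of $[k]$. Let $\sigma_e$ be the register content after $\alpha e$. For $\beta\in\mathrm{Sym}([k])$, continue with the word $\sigma_e\circ\beta$. We claim that after $j$ of its letters the content is $\sigma_e\circ\theta_j$, with $\theta_j$ independent of $e$. This holds for $j=0$. If it holds for $j<k$, the next letter is in register $\theta_j^{-1}(\beta(j+1))$ for both values of $e$. All $k$ registers are kept, so the policy gives the same $\rho$ in both runs, and $\theta_{j+1}=\theta_j\circ\rho$.

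At the end the residuals are $\{\alpha\}$ for $e=1$ and $\{\sigma_2\circ\beta\}$ for $e=2$. Written as sequences of register positions, these two words are $\theta_k^{-1}\sigma_1^{-1}$ and $\theta_k^{-1}\beta$. Each sequence is determined by the state reached. The pair of states thus determines $\theta_k$, and then $\beta$. So $\mathcal B$ has at least $\sqrt{k!}$ states, and a polynomial-time learner needs an input of size $(k!)^{\Omega(1)}$ to write it down. ◀

## 6 Future work

We have not optimized the exponents. When the minimal DRA has about $n(L)$ states, the construction of [2] gives a better bound on the number of examples than ours. It would be useful to lower the degree, and to find a learner with the same guarantees that needs no certificates.

Computing characteristic samples for LEARN in polynomial time from an arbitrary pDRA would give a polynomial-time minimization algorithm. By [3], this would put graph isomorphism in P. The argument does not apply when the given pDRA is already minimal, and we leave that case open.

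Finally, Lemma 8 uses the fact that all competing hypotheses are images of one language under a group. We do not know whether the method extends to automata in which the state does not determine which registers are filled. Their index can be exponential in their size.

## References

1. L. Babai. On the length of subgroup chains in the symmetric group. *Communications in Algebra* 14(9), 1986.
2. M. Balachander, E. Filiot, R. Gentilini. Passive learning of regular data languages in polynomial time and data. *CONCUR 2024*. doi:10.4230/LIPIcs.CONCUR.2024.10.
3. M. Balachander, E. Filiot, R. Gentilini, N. Tzevelekos. Register automata with permutations. *MFCS 2025*. doi:10.4230/LIPIcs.MFCS.2025.14.
4. M. Benedikt, C. Ley, G. Puppis. What you must remember when processing data words. *AMW 2010*.
5. M. Bojańczyk, B. Klin, S. Lasota. Automata theory in nominal sets. *Logical Methods in Computer Science* 10(3), 2014.
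6. N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.* 52(3), 1996.
7. L. Chen, S. Hirahara, H. Ren. Symmetric exponential time requires near-maximum circuit size. *STOC 2024*.
8. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning* 27(2), 1997.
9. H. Fujinami. Efficient nominal automata computation with strong nominal sets. arXiv:2611.22327, 2026.
10. M. Gabbay, A. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects of Computing* 13, 2002.
11. E. M. Gold. Complexity of automaton identification from given data. *Information and Control* 37(3), 1978.
12. S. Goldman, H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.* 52(2), 1996.
13. M. Kaminski, N. Francez. Finite-memory automata. *Theoretical Computer Science* 134(2), 1994.
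14. O. Korten. The hardest explicit construction. *FOCS 2021*.
15. O. Korten, T. Pitassi. Strong vs. weak range avoidance and the linear ordering principle. *FOCS 2024*.
16. Z. Li. Symmetric exponential time requires near-maximum circuit size: simplified, truly uniform. *STOC 2024*. arXiv:2310.17762.
17. J. Moerman, M. Sammartino, A. Silva, B. Klin, M. Szynwelski. Learning nominal automata. *POPL 2017*.
18. A. Murawski, S. Ramsay, N. Tzevelekos. Bisimilarity in fresh-register automata. *LICS 2015*.
19. J. Oncina, P. García. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*, World Scientific, 1992.
20. U. Vishkin. Deterministic sampling: a new technique for fast pattern matching. *SIAM J. Comput.* 20(1), 1991.
21. K. Zhou. Query learning of advice and nominal automata. arXiv:2409.10822, 2024.

## A Residuals and Minimal Automata

**Proof of Lemma 3.** (1) Consider the set of orbits of residuals of words of length at most $j$. If it does not grow from $j$ to $j+1$, it never grows again, because $K_u=\pi K_v$ implies $K_{ud}=\pi K_{v\pi^{-1}(d)}$. So every orbit contains some $K_v$ with $|v|<m$, and $\mathrm{dat}(v)$ supports $K_v$.

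Parts (2) and (3) follow from one claim. Let $\mathcal K$ be a set of languages closed under permutations and under $K\mapsto d^{-1}K$. Suppose that it has at most $m$ orbits, and that each member has a support of size less than $m$. *Then distinct members differ on a word of length at most $4m^2$.* For (2), take the residuals of $L$. For (3), take the residuals of both languages and replace $m$ by $2m$.

Write $K\sim_jK'$ if $K$ and $K'$ agree on all words of length at most $j$. These equivalences are invariant under permutations, and each refines the previous one. Moreover, $K\sim_{j+1}K'$ holds exactly when $K\sim_0K'$ and $d^{-1}K\sim_jd^{-1}K'$ for all $d$. So if $\sim_{j+1}$ equals $\sim_j$ on $\mathcal K$, all later equivalences do too, and $\sim_j$ is equality.

Choose one representative $K_i$ per orbit, and a set $B_i\supseteq\mathrm{supp}(K_i)$ of size $2(m-1)$. Define the groups
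$$G_i^j=\{\beta\in\mathrm{Sym}(B_i):\beta K_i\sim_jK_i\}.$$
Let $E^j$ be the equivalence that relates two orbits when they have $\sim_j$-equivalent members. As $j$ grows, the groups shrink and $E^j$ becomes finer.

Suppose that none of them changes from $j$ to $j+1$. We show that $K\sim_jK'$ implies $K\sim_{j+1}K'$. By invariance we may assume $K'=K_i$. Since $E^{j+1}=E^j$, we have $K\sim_{j+1}\pi K_i$ for some $\pi$, and then $\pi K_i\sim_jK_i$. By the size of $B_i$, some permutation $\theta$ fixes $\mathrm{supp}(K_i)$ pointwise and maps $\pi(\mathrm{supp}(K_i))$ into $B_i$. Choose $\beta\in\mathrm{Sym}(B_i)$ that agrees with $\theta\pi$ on $\mathrm{supp}(K_i)$. Then
$$\beta K_i=\theta\pi K_i\sim_j\theta K_i=K_i.$$
So $\beta\in G_i^j=G_i^{j+1}$, that is, $\theta\pi K_i\sim_{j+1}K_i$. Applying $\theta^{-1}$ gives $\pi K_i\sim_{j+1}K_i$, and hence $K\sim_{j+1}K_i$.

The equivalence $E^j$ changes at most $m-1$ times. By Babai's theorem [1], a strictly decreasing chain of subgroups of the symmetric group on $r$ points has at most $2r$ steps. So each of the at most $m$ groups changes at most $4(m-1)$ times. Therefore nothing changes at some step $j\le(m-1)+4m(m-1)\le4m^2$. ◀

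**Proof of Lemma 4.** Let $K=u^{-1}L$. If $a\notin\mathrm{supp}(K)$ and $c\notin\mathrm{dat}(u)$, then $(a\,c)K=K$, so there is no witness.

Let $a\in\mathrm{supp}(K)$, and choose $c\notin\mathrm{dat}(u)$. The residual $(a\,c)K$ has $c$ in its least support, so it differs from $K$. By Lemma 3(2) there is a word $x$ with $|x|\le4m^2$ such that $x\ne_Ky$, where $y=(a\,c)x$.

It remains to remove $c$ from the witness. Choose $d\notin\mathrm{dat}(ux)\cup\{c\}$, and put $x'=(c\,d)x$ and $y'=(c\,d)y$. Neither word contains $c$. Since $(c\,d)K=K$, we have $x'\ne_Ky'$. Since $(a\,c)(c\,d)$ has order three, $(a\,c)x'=(c\,d)(a\,c)y'$, and therefore $(a\,c)x'=_K(a\,c)y'$. So $(a\,c)$ changes the membership of one of $x'$ and $y'$, and we take that word as $w$. ◀

**Proof of Lemma 5.** The word $\tau$ lists the least support of $K_{va}=a^{-1}K_v$. This language is supported by $\mathrm{dat}(\sigma_va)$, which gives the inclusion.

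We show by induction on $u$ that $u$ leads to a configuration $(v,\theta(\sigma_v))$ with $K_u=\theta K_v$, for some permutation $\theta$. This is clear for $u=\epsilon$. Suppose that it holds for $u$, and that the next datum $d$ selects transition $i$. Let $a,v',\tau$ be as in the statement.

If $i\le|\sigma_v|$, then $d=\theta(a)$. Otherwise $a\notin\mathrm{dat}(\sigma_v)$ and $d\notin\mathrm{dat}(\theta(\sigma_v))$. We may then change $\theta$ outside $\mathrm{dat}(\sigma_v)$ so that $d=\theta(a)$, which does not affect $\theta K_v$. In both cases put $\theta'=\theta\,\pi_{\sigma_{v'}\to\tau}$. The next configuration is $(v',\theta(\tau))=(v',\theta'(\sigma_{v'}))$, and
$$K_{ud}=\theta(a^{-1}K_v)=\theta'K_{v'}.$$
This completes the induction.

Now $u\in L$ if and only if $\epsilon\in\theta K_v$, that is, if and only if $v\in L$. So the automaton recognizes $L$, and it stores exactly $\mathrm{supp}(K_u)$ after $u$. It has $|V|\le n(L)$ states, hence exactly $n(L)$. ◀

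## B Certificates for Range Avoidance

The following argument is Li's [16]. Reading the comparison as an order on certificates follows Korten and Pitassi [15].

**Proof of Lemma 9.** Take the complete binary tree whose nodes are the bit strings of length at most $2M$, listed in post-order. Labels are elements of $\{0,1\}^M\cup\{\infty\}$. The *demand* of a leaf is the leaf itself. The demand of an inner node is the concatenation of the labels of its two children.

The *canonical labelling* visits the nodes in order, and labels each with the lexicographically least preimage of its demand under $f$. At the first node whose demand has no preimage, it writes $\infty$ and stops. Such a node exists, because some leaf is outside the range of $f$.

A *certificate* consists of a node $p$, its *stop node*, and labels in $\{0,1\}^M$ for the roots of the maximal complete subtrees that precede $p$. These roots are the children of $p$, if any, and the left siblings of the nodes on the path to $p$, including $p$. There are at most $2M+1$ of them, so a fixed encoding takes $O(M^2)$ bits.

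A certificate labels every node up to $p$. The node $p$ receives $\infty$. Within each listed subtree, the children of a node with label $x$ receive the two halves of $f(x)$. Any one label is computed with at most $2M$ calls to $f$. Define $\mathrm{out}$ to be the demand of the stop node. The canonical labelling is described by a certificate $C$, and $\mathrm{out}(C)$ is outside the range of $f$.

To compare two distinct certificates, first find a node that both label, and label differently. If their stop nodes differ, take the earlier stop node. Otherwise take the first listed root on which they differ. As long as the current node has a child with two different labels, move to the first such child. After at most $2M$ moves we reach a node that has two different labels and the same demand $z$ in both labellings.

Rank the possible labels as follows: first the preimages of $z$ in lexicographic order, then $\infty$, then the other strings in lexicographic order. The certificate whose label ranks earlier *beats* the other. This relation is asymmetric and computable in polynomial time with oracle $f$. The label given by $C$ is the least preimage of $z$, or $\infty$ if there is none, so it ranks first. Hence $C$ beats every other certificate. ◀
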